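\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\est}{\hat{\theta}}

\begin{document}

\begin{center}
{\LARGE\bf A Logarithmic Threshold for Learning Minimax Estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how close to the minimax risk an algorithmically constructed estimator can get. We study the estimation of $k$ coordinates of a Gaussian mean that lies in a symmetric convex set, where $k$ is fixed and the dimension grows. For $k=1$, convex optimization is known to come within a factor $1.25$ of the minimax risk. We show that for large $k$ the best factor attainable in polynomial time is $\Theta(\log k)$, unless $\mathsf{NP}=\mathsf{RP}$. Thus even rate-optimal estimation is intractable for convex problems with a target of fixed dimension. The lower bound holds for polytopes given by explicit linear programs, and it places no restriction on the form of the estimator. The same threshold appears in two unconditional results. Beating it can require estimators of superpolynomial description length, however long they are trained. It can also require priors supported on superpolynomially many points. The matching upper bound needs only linear programming.
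\end{abstract}

\section{Introduction}
A minimax estimator solves a zero-sum game between a statistician and nature, and it is tempting to let a computer solve that game. Write $R^*$ for the minimax risk, and call an estimator \emph{$\gamma$-minimax} if its worst-case risk is at most $\gamma R^*$. Exact minimaxity corresponds to $\gamma=1+o(1)$, and rate optimality to a universal constant $\gamma$. We would like to know which values of $\gamma$ an efficient procedure can guarantee. We study this question in a setting that avoids the usual sources of intractability: the noise is Gaussian, the parameter set is convex and symmetric, and only a fixed number $k$ of coordinates has to be estimated.

\paragraph{Linear Estimators.} For $k=1$, the theory of Ibragimov and Has'minskii \cite{IH}, Donoho and Liu \cite{DL} and Donoho \cite{Donoho} applies to every such set. A linear estimator, found by convex optimization, is $1.25$-minimax. Moreover, a one-dimensional subfamily is nearly as hard as the full problem. Treating $k$ coordinates one at a time gives the factor $1.25k$.

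\paragraph{Estimators for Special Geometries.} Better guarantees for vector targets are available on particular sets. These include quadratically convex orthosymmetric sets \cite{DLM}, ellitopes and spectratopes \cite{JNlin,JNpoly}, and certain type-2 bodies \cite{Neykov25}. When the whole mean is the target, Neykov \cite{Neykov22} determined the minimax rate on every bounded convex set, using an estimator that is not efficient.

\paragraph{Estimators from Solving the Game.} Numerical solution of statistical games goes back at least to \cite{Nelson,Kempthorne}. Recent versions use neural networks \cite{Luedtke} and mirror descent \cite{Aradillas}. Our starting point is the work of Gupta, Suggala, Prasad, Netrapalli and Ravikumar \cite{Gupta}, who reduce the game to a Bayes subroutine and a worst-case risk subroutine. They implement both for the estimation of $k$ coordinates on a Euclidean ball, using rotation invariance. They ask which other kinds of structure make the game tractable. They also suggest that much weaker subroutines should be enough if one settles for rate optimality. In view of the theory for $k=1$, convexity together with a low-dimensional target is a natural test case for both questions.

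\paragraph{This Work.} We show that the limit of efficient estimation in this setting is a factor of order $\log k$. Our main results are three lower bounds, valid for each sufficiently large \emph{fixed} $k$, with a universal constant $c>0$.
\begin{enumerate}
\item Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm constructs $(c\log k)$-minimax estimators, or approximates $R^*$ within that factor (Theorem~\ref{thm:time}).
\item Unlimited training does not help. There are sets in $\R^d$ on which no estimator described by fewer than $e^{\sqrt d}$ bits is $(c\log k)$-minimax (Theorem~\ref{thm:size}).
\item There are sets on which every subfamily of dimension $\sqrt d$, and every prior with $e^{\sqrt d}$ atoms, falls short of the minimax risk by a factor $c\log k$ (Theorem~\ref{thm:prior}).
\end{enumerate}
We match these bounds with a linear program that yields an $O(\log k)$-minimax estimator with $2^{O(k)}d$ coefficients. Its analysis also gives a subfamily of dimension $2^{O(k)}$ that attains $R^*$ up to $O(\log k)$ (Theorem~\ref{thm:upper}). So for this class of games, very weak subroutines suffice at the factor $\log k$, and no efficient subroutines suffice at a constant factor.

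The main new tool is a construction that we call a \emph{ladder}. It uses nuisance coordinates to tie a game of constant size to an arbitrarily large non-convex optimization problem, while keeping the parameter set convex.

\paragraph{Outline.} Section~\ref{sec:background} sets up the problem and reviews related hardness results. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:construction} constructs the hard games, and Section~\ref{sec:discussion} discusses open problems. All proofs are in the Appendix.

\section{Background and Problem Setup}
\label{sec:background}
Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, and $c_k,C_k$ may depend on $k$.

\subsection{Statistical Games with Convex Constraints}
Let $\Theta\subset\R^d$ be compact and convex, with $\Theta=-\Theta$. We observe $X\sim\N(\theta,I_d)$ for an unknown $\theta\in\Theta$. We wish to estimate $L\theta$, the vector of its first $k$ coordinates. Estimators may be randomized and may take any value in $\R^k$. For $\Theta'\subseteq\Theta$, put
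\[
R(\est,\theta)=\E\|\est(X)-L\theta\|^2,\qquad R^*(\Theta')=\inf_{\est}\sup_{\theta\in\Theta'}R(\est,\theta).
\]
A \emph{description} of a polytope $\Theta$ is a rational triple $(A,B,f)$ with $\Theta=\{A\xi:B\xi\le f\}$. Given a description, membership in $\Theta$ and linear optimization over $\Theta$ are linear programs.

\begin{defn}[Efficient Learner]
Fix $k$. An efficient learner is a randomized polynomial-time algorithm that maps a description of a symmetric polytope $\Theta$ to a program for an estimator. The program reads $X$ to finite precision and also runs in polynomial time. The learner \emph{achieves factor $\gamma$} if, for every $\Theta$, its output is $\gamma$-minimax with probability at least $2/3$.
\end{defn}
The polynomials may depend on $k$ in any way. A single polynomial-time algorithm that takes both the description and $X$ as input is a special case.

\subsection{Computational Hardness}
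\paragraph{Earlier Lower Bounds.} Gaps between efficient and minimax procedures are usually derived from average-case conjectures such as planted clique \cite{BR}. The closest result of this kind is due to Neykov \cite[Appendix G]{Neykov25}. It concerns estimation of the whole mean on a symmetric convex body, under a low-degree conjecture. Zhang, Wainwright and Jordan \cite{ZWJ} obtain a gap from a worst-case assumption, for regression estimators that are required to be sparse. Maximizing a Euclidean norm over a polytope is also hard to approximate \cite{Brieden}. The last two results, like Neykov's, rely on a target of growing dimension. For fixed $k$, the maximum of $\|L\theta\|$ over $\Theta$ can be approximated to any constant relative accuracy by a constant number of linear programs.

\paragraph{Label Cover.} An instance consists of a bipartite graph with left side $U$, alphabets $\Sigma,\Sigma'$ for the two sides, and a map $f_{ss'}:\Sigma\to\Sigma'$ on each edge $(s,s')$. A labeling $\sigma$ satisfies the edge if $f_{ss'}(\sigma(s))=\sigma(s')$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies. We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz,Feige}. For every $\eta>0$ there is a polynomial-time reduction from Boolean formulas to left-regular instances over fixed alphabets. It gives value $1$ for satisfiable formulas and value at most $\eta$ for unsatisfiable ones.

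\paragraph{Unique Solutions.} Suppose a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$, by the theorem of Valiant and Vazirani \cite{VV}. It is standard that $\mathsf{NP}\subseteq\mathsf{BPP}$ has the same consequence.

\section{Near-Minimax Estimation via Linear Programming}
\label{sec:upper}
We use a polyhedral estimate in the sense of Juditsky and Nemirovski \cite{JNpoly}. Such an estimate first estimates many linear forms of the target, and then returns a point consistent with all of them. We choose the linear estimators jointly, to minimize the expectation of the largest error.

Let $\V$ be the set of points of the lattice $\lceil2\sqrt k\,\rceil^{-1}\mathbb{Z}^k$ in the unit ball. Then $|\V|=2^{O(k)}$, and $\max_{v\in\V}\ip{v}{t}\ge\|t\|/2$ for all $t\in\R^k$. For a family $\kappa=(\kappa_v)_{v\in\V}$ of vectors in $\R^d$, and $Z\sim\N(0,I_d)$, define
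\[
\beta_v=\max_{\theta\in\Theta}\ip{L^Tv-\kappa_v}{\theta},\qquad
G_\kappa(z)=\max_{v\in\V}\big(|\ip{\kappa_v}{z}|+\beta_v\big),\qquad F(\kappa)=\E\, G_\kappa(Z).
\]

\begin{algorithm}[h]
\caption{Optimized polyhedral estimate}
\label{alg:lp}
\begin{algorithmic}[1]
\State \textbf{Input:} parameter set $\Theta$
\State Draw $M=\lceil C|\V|d^2\rceil$ independent vectors $Z_1,\dots,Z_M\sim\N(0,I_d)$
\State Find $\kappa$ minimizing $\frac1M\sum_{i=1}^MG_\kappa(Z_i)$
\State \textbf{Output:} the estimator $\est_\kappa(X)\in\arg\min_{t\in\R^k}\max_{v\in\V}|\ip{v}{t}-\ip{\kappa_v}{X}|$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Logarithmic Factor]
\label{thm:upper}
For every symmetric compact convex $\Theta$, Algorithm~\ref{alg:lp} returns a $C\log(2k)$-minimax estimator with probability at least $2/3$. For a polytope with a description of size $s$, the estimator is found and evaluated in time $2^{O(k)}\mathrm{poly}(s)$. Moreover, every $\Theta$ has a convex subset $\Theta_0$ of dimension $2^{O(k)}$ with $R^*(\Theta)\le C\log(2k)R^*(\Theta_0)$.
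\end{theorem}

\section{Limits of Efficient Minimax Estimation}
\label{sec:lower}
We now state our main results. There are universal constants $c>0$ and $k_0$ such that the following three theorems hold for every fixed $k\ge k_0$.

\begin{theorem}[Running Time]
\label{thm:time}
Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner achieves factor $c\log k$. Under the same assumption, no randomized polynomial-time algorithm computes, from a description of $\Theta$, a number between $R^*(\Theta)$ and $(c\log k)R^*(\Theta)$.
\end{theorem}

One might still hope to train an estimator at great cost and then use it cheaply. The next theorem rules this out without any complexity assumption.

\begin{theorem}[Size of the Estimator]
\label{thm:size}
Let $d$ be sufficiently large, and let $\mathcal F$ be any family of at most $\exp(e^{\sqrt d})$ estimators on $\R^d$. There is a symmetric polytope $\Theta\subset\R^d$ on which no member of $\mathcal F$ is $(c\log k)$-minimax.
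\end{theorem}

For example, $\mathcal F$ can contain all circuits, or all neural networks with rational weights, that are encoded by fewer than $e^{\sqrt d}$ bits. The third theorem is the counterpart for nature.

\begin{theorem}[Size of the Prior]
\label{thm:prior}
For all sufficiently large $d$ there is a symmetric polytope $\Theta\subset\R^d$ with the following property. If $\Theta'\subseteq\Theta$ lies in an affine subspace of dimension at most $\sqrt d$, or has at most $e^{\sqrt d}$ points, then
\[
R^*(\Theta')\le\frac{R^*(\Theta)}{c\log k}.
\]
\end{theorem}

\begin{remark}[Two Different Obstacles]
Consider the polytopes that defeat efficient learners in Theorem~\ref{thm:time}. On them, a simple polynomial-time estimator has small risk once it is given a constant number of advice bits. The difficulty is to find those bits. The polytopes in Theorem~\ref{thm:size} have no short description, and there the difficulty is to represent a good estimator at all.
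\end{remark}

\begin{remark}[Sampled Priors]
The Bayes risk of a prior supported on $\Theta'$ is at most $R^*(\Theta')$. Theorem~\ref{thm:prior} therefore shows that a prior stored as $\mathrm{poly}(d)$ samples cannot in general certify the minimax risk up to a constant factor.
\end{remark}

\section{Construction of Hard Games}
\label{sec:construction}
The three lower bounds share one construction. The target consists of $J\asymp\log k$ groups of coordinates, one for each level of a tree, and a typical parameter is a path in the tree. If nature can conceal an entire path, the risk is of order $J$ in suitable units. If the statistician can locate the nodes that have a heavy descendant, the risk is of order $1$. The nuisance coordinates decide which case occurs.

\subsection{Ladders}
A ladder compares the squared norm of a small vector with that of a large one, without revealing either. Let $\tau_0\le1/20$ be a small universal constant whose reciprocal is an integer.

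\begin{defn}[Ladder]
Let $\tau\le\tau_0$ be the reciprocal of an integer, let $h\ge1$ be an integer, and let $n$ be odd. For $0\le l\le n+1$, define
\[
\X_l=\Big\{2^{-l}(\xi_1,\dots,\xi_{4^l}):\ \xi_i\in\R^{2^{h+4l}},\ \|\xi_i\|_1\le1\Big\}.
\]
A ladder has \emph{rungs} $x_l\in\X_l$. We call $x_0$ its \emph{foot} and $x_{n+1}$ its \emph{top}. For $0\le l\le n$, put $\rho_l^2=\tau h4^l$ and $D_l=\tau^{-3}h8^l$. Let $\Phi_l$ be a matrix with $D_l$ rows and independent $\N(0,1/D_l)$ entries. The ladder is observed through independent \emph{blocks}
\[
Y_l\sim\N\big(\rho_l\Phi_l(x_l,x_{l+1}),\,I_{D_l}\big),\qquad 0\le l\le n.
\]
\end{defn}
The matrices are drawn once and are known to the statistician. A \emph{word} is an element of $\X_l$ in which each $\xi_i$ is a standard basis vector, called a \emph{letter}. Words have norm one. A random word is \emph{spread} if its letters are independent and each is uniform on a set of at least $2^{h+3l}$ letters. Finally, let
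\[
S=\sum_{l=0}^n(-1)^l\,\frac{\|Y_l\|^2-D_l}{\rho_l^2},\qquad
\Gamma_l=\N\big(0,(1+\rho_l^2/D_l)I_{D_l}\big),\qquad \delta=e^{-\tau^8h}.
\]

\begin{proposition}
\label{prop:ladder}
Fix the law of a spread word in $\X_l$ for each $1\le l\le n+1$. With probability at least $1-6\delta$ over the matrices, the following hold.
\begin{enumerate}
\item[(a)] $\sum_{l=0}^n\sup_{x\in\X_l\times\X_{l+1}}\big|\|\Phi_lx\|^2-\|x\|^2\big|\le\tau/16$.
\item[(b)] For every choice of rungs, $S$ is within $\tau$ of $\|x_0\|^2-\|x_{n+1}\|^2$ with probability at least $1-4\delta$.
\item[(c)] \emph{Off state.} Let the odd rungs be independent words with the given laws, and let the even rungs vanish. Then the law of $(Y_l)$ is within total variation $\delta$ of $\Gamma_0\otimes\dots\otimes\Gamma_n$.
\item[(d)] \emph{On state.} Let $x_0$ be fixed, let $x_2,x_4,\dots,x_{n+1}$ be independent words with the given laws, and let the odd rungs vanish. Then the law of $(Y_l)$ is within total variation $\delta$ of $\N(\rho_0\Phi_0(x_0,0),I)\otimes\Gamma_1\otimes\dots\otimes\Gamma_n$.
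\end{enumerate}
\end{proposition}
None of these bounds depends on the length $n$. The telescoping of quadratic quantities across blocks of growing dimension was suggested by Enflo's counterexample to the approximation problem \cite{Enflo}. The words are those of sparse superposition codes \cite{JB}. Parts (c) and (d) are soft covering statements \cite{Wyner}, proved by a second moment calculation like the one in \cite{RXZ}.

\subsection{A Tree of Ladders}
Fix $J\ge2$ and a large universal integer $K$. Put
\[
h_j=K^{J+j}\quad(1\le j\le2J),\qquad \tau_m=\tau_04^{-m}\quad(1\le m\le J),\qquad\lambda=J/\tau_J.
\]
The \emph{nodes of level $j$} are the binary strings of length $h_j$, ordered by the prefix relation. The \emph{leaves} are the nodes of level $2J$. For a vector $p$ indexed by the leaves, $p(\nu)$ denotes the sum of its entries below the node $\nu$.

\paragraph{Target Coordinates.} To each node $\nu$ of level at most $J$, assign a rational unit vector $u_\nu\in\R^{4J^2h_J}$, so that $|\ip{u_\nu}{u_{\nu'}}|\le1/J$ for distinct nodes of the same level. Normalized sign vectors with this property exist by Hoeffding's inequality and a union bound. The target is
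\[
t(p)=(t_1(p),\dots,t_J(p)),\qquad t_j(p)=\lambda\sum_{\nu\text{ of level }j}p(\nu)u_\nu .
\]
It has $k_J=4J^3K^{2J}$ coordinates.

\paragraph{Nuisance Coordinates.} For each node $\nu$ of level $j\le J$ and each $1\le m\le J$, we attach a ladder $g=(\nu,m)$. It has parameters $\tau=\tau_m$ and $h=h_{j+m}-h_j$, and its own independent matrices. All ladders have the same length $n$. The foot of $g$ is
\[
x_0^g=\big(p(\nu'):\ \nu'\text{ is a descendant of }\nu\text{ of level }j+m\big).
\]
Its top is restricted to a symmetric polytope $\T_g\subseteq\X_{n+1}$, which we choose separately for each theorem.

The set $\Theta$ consists of the vectors formed by $t(p)$ followed by the means of all blocks of all ladders. Here $\|p\|_1\le1$, the rungs $x_1^g,\dots,x_n^g$ are arbitrary, and $x_{n+1}^g\in\T_g$. Thus $\Theta$ is a linear image of a product of symmetric polytopes.

\paragraph{Choice of $K$.} Let $\epsilon=J^2e^{-h_1/3}$, and write $\delta_g$ for the value of $\delta$ in ladder $g$. For $K$ large enough, the following hold for all $J\ge2$:
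\begin{equation}
\label{eq:params}
\sum_g\delta_g\le\epsilon,\qquad J\lambda^2\le h_1/10,\qquad \epsilon\,(J\lambda^2+k_J)\le10^{-8}.
\end{equation}
Indeed, $K\ge4^9\tau_0^{-8}$ gives $\tau_m^8(h_{j+m}-h_j)\ge2h_j$, so $\sum_g\delta_g\le J\sum_{j\le J}2^{h_j}e^{-2h_j}\le\epsilon$. The second inequality follows from $J\lambda^2\le128^J\tau_0^{-2}$. The left side of the third is at most $h_1^4e^{-h_1/3}$, and $h_1\ge K$.

\medskip
The game is easy when the norms of the feet can be measured everywhere except along one path.

\begin{proposition}
\label{prop:easy}
Fix any ladder matrices, a set $\Theta'\subseteq\Theta$ and a leaf $w^*$. Suppose that, for each $g=(\nu,m)$ with $\nu$ not an ancestor of $w^*$, we have a statistic $\hat S_g$ of the nuisance observations. Suppose that whenever the mean lies in $\Theta'$, with probability at least $1-10\epsilon$,
\begin{equation}
\label{eq:accurate}
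\big|\hat S_g-\|x_0^g\|^2\big|\le2\tau_m\quad\text{for all these }g.
\end{equation}
Then $R^*(\Theta')\le70\lambda^2$.
\end{proposition}

We next describe nature's strategies. For each ladder, fix the law of a spread word for the top, and use uniform words for the rungs $1,\dots,n$. For a leaf $w$, the prior $\pi_w$ takes $p$ to be the basis vector $e_w$. It puts ladder $(\nu,m)$ in the on state if $\nu$ is an ancestor of $w$, and in the off state otherwise. It is supported on $\Theta$ provided that, along the path to $w$, the top words lie in the sets $\T_g$.

Let $Q_w$ be the following product distribution. The target coordinates have law $\N(t(e_w),I)$. Block $0$ of each ladder on the path to $w$ has law $\N(\rho_0\Phi_0(x_0^g,0),I)$. Every other block has its law $\Gamma_l$. Note that $Q_w$ can be sampled without knowing anything about the sets $\T_g$. For an estimator $\est$, define the event
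\[
E_w=\big\{\|\est(X)-t(e_w)\|^2\ge J\lambda^2/8\big\}.
\]

\begin{proposition}
\label{prop:hard}
With probability at least $0.99$ over the matrices, the conclusions of Proposition~\ref{prop:ladder} hold for every ladder, and so do the following.
\begin{enumerate}
\item[(a)] For every leaf $w$, the law of $X$ under $\pi_w$ is within total variation $\epsilon$ of $Q_w$.
\item[(b)] For every estimator, at least $9/10$ of the leaves $w$ satisfy $Q_w(E_w)\ge0.9$.
\end{enumerate}
\end{proposition}
We call such matrices \emph{good}. Suppose the matrices are good and every $\pi_w$ is supported on $\Theta$. Then each estimator has $E_w$ occur with probability at least $0.8$ under some $\pi_w$, so
\begin{equation}
\label{eq:large}
R^*(\Theta)\ge J\lambda^2/10 .
\end{equation}
The three lower bounds come from the gap between \eqref{eq:large} and Proposition~\ref{prop:easy}.

\section{Discussion}
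\label{sec:conclusion}
For $k$ coordinates of a Gaussian mean in a symmetric convex set, we identified $\log k$ as the threshold for efficient learning, for compact estimators, and for low-dimensional least favorable families. For $k=1$ all three are available up to a factor $1.25$. None of them extends to vector targets with a universal constant. A general method for learning rate-optimal estimators must therefore use structure beyond convexity, such as the invariance exploited in \cite{Gupta}.

Our constants are poor, and the lower bounds say nothing about small $k$. The hard sets are also artificial. It would be useful to find a geometric condition, satisfied by the usual smoothness classes, that excludes ladders. Two other questions remain. Does the upper bound extend to convex sets that are not symmetric? Can the sets in Theorem~\ref{thm:size} be given short descriptions under a cryptographic assumption?

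\appendix
\section{Proof of Theorem~\ref{thm:upper}}
\subsection{Intermediate Results}
\begin{lemma}
\label{lem:risk}
For every $\kappa$, we have $\max_v\|\kappa_v\|\le\sqrt{\pi/2}\,F(\kappa)$ and $\sup_{\theta\in\Theta}R(\est_\kappa,\theta)\le48F(\kappa)^2$.
\end{lemma}
\begin{proof}
The first claim holds because $\beta_v\ge0$ and $\E|\ip{\kappa_v}{Z}|=\sqrt{2/\pi}\|\kappa_v\|$. Write $X=\theta+Z$. By symmetry of $\Theta$, we have $|\ip{v}{L\theta}-\ip{\kappa_v}{X}|\le G_\kappa(Z)$ for all $v$. The same bound then holds with $\est_\kappa(X)$ in place of $L\theta$. Hence $\|\est_\kappa(X)-L\theta\|\le4G_\kappa(Z)$. The Gaussian Poincar\'e inequality gives $\E G_\kappa(Z)^2\le F(\kappa)^2+\max_v\|\kappa_v\|^2\le3F(\kappa)^2$.
\end{proof}

\begin{lemma}
\label{lem:dual}
There is a symmetric convex set $\Theta_0\subseteq\Theta$ of dimension at most $|\V|$ such that $\inf_\kappa F(\kappa)^2\le C\log(2k)R^*(\Theta_0)$.
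\end{lemma}
\begin{proof}
Consider all ways of drawing a pair $(V,\sigma)\in\V\times\{\pm1\}$ conditionally on $Z$. Put $\mu_v=\Pr(V=v)$ and $a_v=\E[\sigma Z\mathbf 1\{V=v\}]$. The tuples $(\mu_v,a_v,\zeta_v)_{v}$ with $\zeta_v\in\mu_v\Theta$ form a convex set. It is compact, by weak$^*$ compactness of the set of conditional distributions. Over this set,
\[
F(\kappa)=\max\sum_v\big(\ip{\kappa_v}{a_v-\zeta_v}+\ip{v}{L\zeta_v}\big).
\]
By the minimax theorem, $\inf_\kappa F(\kappa)$ is the maximum of $\sum_v\ip{v}{L\zeta_v}$ subject to $a_v=\zeta_v$ for all $v$. So there is a choice of $(V,\sigma)$ for which
\[
\theta_0:=\E[\sigma Z\mid V]\in\Theta,\qquad \inf_\kappa F(\kappa)=\E\ip{V}{L\theta_0}\le(\E\|L\theta_0\|^2)^{1/2}.
\]
Let $\Theta_0$ be the convex hull of the values of $\pm\theta_0$.

We now repeatedly add noise and take posterior means. Set $W_0=V$. For $i\ge1$, with fresh standard Gaussian vectors $Z_i'$, set
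\[
W_i=\theta_{i-1}+\sqrt2Z_i',\qquad\theta_i=\E[\theta_{i-1}\mid W_i]\in\Theta_0 .
\]
Since $\theta_{i-1}/\sqrt2\in\Theta_0$ and a Bayes risk is at most the minimax risk,
\begin{equation}
\label{eq:step}
\E\|L\theta_{i-1}\|^2-\E\|L\theta_i\|^2=\E\|L(\theta_{i-1}-\theta_i)\|^2\le2R^*(\Theta_0).
\end{equation}
By the Markov property and induction, $\theta_i=\E[\sigma Z\mid W_i]$. A distribution with mean $a$ has KL divergence at least $\|a\|^2/2$ from $\N(0,I)$. Also, the density of $\sigma Z$ is at most twice the Gaussian density. Applying the first fact conditionally on $W_i$, as in \cite{RZ}, gives
\[
\E\|\theta_i\|^2\le2I(\sigma Z;W_i)+2\log2 .
\]
For $i=0$ the right side is at most $2\log(2|\V|)=O(k)$. For $i\ge1$, data processing gives $I(\sigma Z;W_i)\le I(\theta_{i-1};W_i)\le\E\|\theta_{i-1}\|^2/4$. Hence $\E\|\theta_i\|^2\le\frac12\E\|\theta_{i-1}\|^2+2\log2$. It follows that $\E\|\theta_r\|^2\le4$ for some $r=O(\log(2k))$.

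If $\theta\in\Theta_0$ and $\|\theta\|\le1$, every test between $\theta$ and $-\theta$ has average error above $1/7$. Therefore $\|L\theta\|^2\le7R^*(\Theta_0)$. By scaling, $\|L\theta\|^2\le7(1+\|\theta\|^2)R^*(\Theta_0)$ for all $\theta\in\Theta_0$. Summing \eqref{eq:step} now gives $\E\|L\theta_0\|^2\le(2r+35)R^*(\Theta_0)$.
\end{proof}

\subsection{Main Argument}
The two lemmas give the claim about $\Theta_0$. It remains to compare $F$ with the empirical average $F_M$ minimized by Algorithm~\ref{alg:lp}.

Regard $(\kappa,\beta)$, with $\beta\ge0$, as a free parameter of dimension $|\V|(d+1)$. Then $G$ is positively homogeneous in this parameter. It is $(1+\|z\|)$-Lipschitz for the norm $\max_v(\|\kappa_v\|+|\beta_v|)$, and this norm is at most $3$ on $\{F=1\}$. The maximal inequality for Lipschitz parametric classes \cite[Example 19.7 and Corollary 19.35]{vdV} gives
\[
\E\sup_{F=1}|F_M-F|\le C\sqrt{|\V|d^2/M}.
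\]
So, with probability at least $2/3$, we have $F/2\le F_M\le3F/2$ everywhere. On this event the algorithm finds $\kappa$ with $F(\kappa)\le3\inf F$, and the lemmas give the risk bound.

For a polytope, linear programming duality writes each $\beta_v$ as a minimum over a polyhedron. Both minimizations in the algorithm are then linear programs of size $2^{O(k)}\mathrm{poly}(s)$. Rounding $X$ or $Z_i$ by a vector of norm at most $0.01$ changes $G_\kappa$ by at most $F(\kappa)/50$. Finite precision therefore affects only the constant.\qed

\section{Proof of Proposition~\ref{prop:ladder}}
\paragraph{Part (a).} We use the matrix deviation inequality \cite{LMPV}. Let $\Phi$ have $D$ rows and independent $\N(0,1/D)$ entries, and let $T$ have Gaussian width $\omega$ and radius $r$. Then, with probability at least $1-2e^{-y^2}$,
\[
\sup_{x\in T}\big|\|\Phi x\|-\|x\|\big|\le C(\omega+yr)/\sqrt D .
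\]
The width of $\X_l$ is at most $2^l\sqrt{2\log 2^{h+4l+1}}$. So $T=\X_l\times\X_{l+1}$ has width at most $C2^l\sqrt{h(l+1)}$ and radius $\sqrt2$. Taking $y^2=h(l+1)$ bounds the $l$th term in (a) by $C\tau^{3/2}\sqrt{(l+1)2^{-l}}$. The sum is at most $C\tau^{3/2}\le\tau/16$ if $\tau_0$ is small. The total failure probability is at most $4e^{-h}\le4\delta$.

\paragraph{Part (b).} We have $\E S=\sum_l(-1)^l\|\Phi_l(x_l,x_{l+1})\|^2$. By (a), and because $n$ is odd, this is within $\tau/16$ of
\[
\sum_{l=0}^n(-1)^l\big(\|x_l\|^2+\|x_{l+1}\|^2\big)=\|x_0\|^2-\|x_{n+1}\|^2 .
\]
The difference $S-\E S$ is the sum of two terms. The first is a centered Gaussian of variance at most $\sum_l12/\rho_l^2\le16/(\tau h)$. The second has the form $\sum_ia_i(Z_i^2-1)$, with independent standard Gaussians $Z_i$ and
\[
\max_i|a_i|=\frac1{\tau h},\qquad\sum_ia_i^2=\sum_l\frac{D_l}{\rho_l^4}\le\frac2{\tau^5h}.
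\]
By the Gaussian tail bound and Bernstein's inequality, each term exceeds $\tau/4$ in absolute value with probability at most $2e^{-c\tau^7h}$. This is at most $2\delta$ if $\tau_0$ is small.

\paragraph{Parts (c) and (d).} We start with a calculation in one coordinate. Let $(a,a')$ be a centered Gaussian pair with variances $s$ and correlation $r\in[0,1]$. Let $\varphi$ and $\varphi_{1+s}$ be the densities of $\N(0,1)$ and $\N(0,1+s)$. Then $\E[\varphi(y-a)\varphi(y-a')]$ is the value at $(y,y)$ of a bivariate normal density with variances $1+s$ and correlation $sr/(1+s)$. Integrating gives
\begin{equation}
\label{eq:second}
\E\int\frac{\varphi(y-a)\varphi(y-a')}{\varphi_{1+s}(y)}\,dy=\Big(1-\frac{sr}{1+s}\Big)^{-1}\le1+sr\le e^{sr}.
\end{equation}

In either state, each block depends on only one nonzero rung. The joint law of the blocks is therefore a product over these rungs. For $l\ge1$, let $P_l$ be the law of the blocks fed by the random word $x_l$. These are blocks $l-1$ and $l$, or only block $n$ if $l=n+1$. Let $P_l'$ be the product of the corresponding laws $\Gamma$.

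Let $x_l'$ be an independent copy of $x_l$. Then $4^l\ip{x_l}{x_l'}$ counts the positions where their letters agree. These agreements are independent, and each has probability at most $2^{-h-3l}$. Applying \eqref{eq:second} to every coordinate gives
\[
1+\E_\Phi\chi^2(P_l\|P_l')\le\E\exp\big(2\tau h4^l\ip{x_l}{x_l'}\big)\le\big(1+2^{-h-3l}e^{2\tau h}\big)^{4^l}\le\exp\big(2^{-l}e^{-h/2}\big).
\]
Thus $\E_\Phi\chi^2(P_l\|P_l')\le2^{1-l}e^{-h/2}$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\E_\Phi\sum_{l\ge1}\mathrm{TV}(P_l,P_l')\le2e^{-h/4}\le2\delta^2$. By Markov's inequality, the sum is at most $\delta$ with probability at least $1-2\delta$. This proves both parts.\qed

\section{The Tree of Ladders}
\subsection{Proof of Proposition~\ref{prop:easy}}
\subsubsection{Intermediate Results}
Call a node $\nu$ of level at most $J$ \emph{diffuse} if, for every $1\le m\le J$, each descendant $\nu'$ that lies $m$ levels below it has $|p(\nu')|\le2^{-m}$.

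\begin{lemma}
\label{lem:tree}
If $\|p\|_1\le1$, then $\sum_{\nu\text{ diffuse}}p(\nu)^2\le65$.
\end{lemma}
\begin{proof}
Let $\mu(\nu)$ be the sum of $|p(w)|$ over the leaves $w$ below $\nu$. Fix $m\le J$ and put $y=2^{-m}$. Mark the diffuse nodes with $2y\le|p(\nu)|<4y$. If $\nu$ is marked and $\nu'$ is a descendant $m$ levels below it, then
\[
\mu(\nu)-\mu(\nu')\ge|p(\nu)-p(\nu')|\ge y .
\]
Keep only the levels in one residue class modulo $m$. This gives a forest in which the children of a node are its descendants $m$ levels below. Put $f(\nu)=\max(2\mu(\nu)/y-1,0)$. We claim that the subtree rooted at $\nu$ has at most $f(\nu)$ marked nodes, and we argue by induction from the bottom.

If $\nu$ is unmarked, the claim follows because $\sum_{\nu'}f(\nu')\le f(\nu)$, where the sum is over children. If $\nu$ is marked, let $r$ be the number of children with $f(\nu')>0$.
\begin{itemize}
\item If $r\ge2$, the count is at most $1+2\mu(\nu)/y-2$.
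\item If $r=1$, it is at most $1+2(\mu(\nu)-y)/y-1$.
\item If $r=0$, it equals $1$, while $\mu(\nu)\ge2y$.
\end{itemize}
In each case it is at most $f(\nu)$.

Summing over the roots and over the $m$ residue classes, there are at most $2m2^m$ marked nodes. Over all $m$, the marked nodes contribute at most $\sum_m2m2^m4^{2-m}\le64$. The remaining diffuse nodes have $|p(\nu)|<2^{1-J}$, so they contribute at most $J2^{1-J}\le1$.
\end{proof}

\subsubsection{Main Argument}
Form a list of nodes of level at most $J$. It contains the ancestors of $w^*$, and every other $\nu$ with $\hat S_{(\nu,m)}>3\tau_m$ for some $m$. Estimate $t_j(p)$ by projecting its observation onto the span of the vectors $u_\nu$ for the listed nodes of level $j$.

The list is independent of the noise in the target coordinates. Suppose it has $r_j$ nodes of level $j$. Given the list, the risk at that level is at most
\[
r_j+\lambda^2\Big\|\sum_{\nu\text{ unlisted}}p(\nu)u_\nu\Big\|^2\le r_j+\lambda^2\Big(\frac1J+\sum_{\nu\text{ unlisted}}p(\nu)^2\Big),
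\]
where the sums run over level $j$.

Assume that \eqref{eq:accurate} holds. An unlisted node has $\|x_0^{(\nu,m)}\|^2\le5\tau_m\le4^{-m}$ for all $m$, so it is diffuse. A listed node that is not an ancestor of $w^*$ has $\mu(\nu)^2\ge\|x_0^{(\nu,m)}\|^2>\tau_J$ for some $m$. Hence $\sum_jr_j\le J(1+\tau_J^{-1/2})\le\lambda^2$. By Lemma~\ref{lem:tree}, the total conditional risk is at most $67\lambda^2$.

For any list at all, the conditional risk is at most $J\lambda^2+k_J$. By \eqref{eq:params}, the failure of \eqref{eq:accurate} adds less than $\lambda^2$ to the risk.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}
By \eqref{eq:params}, Proposition~\ref{prop:ladder} holds for all ladders with probability at least $1-6\epsilon$. Part (a) follows by adding the total variation bounds.

For part (b), let $\Gamma$ be the product law that is $\N(0,I)$ on the target coordinates and $\Gamma_l$ on every block. Take two leaves $w,w'$ whose deepest common ancestor has level $i\ge1$. We bound $\E_\Phi\int dQ_w\,dQ_{w'}/d\Gamma$, which factors over the blocks.

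The target coordinates contribute at most $e^{J\lambda^2}$. A block whose law is $\Gamma_l$ under $Q_w$ or under $Q_{w'}$ contributes $1$. What remains is block $0$ of each ladder $(\nu,m)$ that lies on both paths. Let $j$ be the level of $\nu$. If $j+m>i$, the two feet are orthogonal, and \eqref{eq:second} gives a contribution of $1$. If $j+m\le i$, the feet coincide, and the contribution is at most $e^{\tau_mh_{j+m}}$. Using \eqref{eq:params},
\begin{equation}
\label{eq:pair}
\E_\Phi\int\frac{dQ_w\,dQ_{w'}}{d\Gamma}\le\exp\Big(J\lambda^2+\sum_m\tau_m\sum_{i'\le i}h_{i'}\Big)\le e^{h_i/5}.
\end{equation}

Let $Q_\nu$ be the average of $Q_w$ over the leaves below $\nu$, and define
\[
A_j=2^{-2h_j}\sum_{\nu\text{ of level }j}\big(1+\chi^2(Q_\nu\|\Gamma)\big).
\]
Two independent uniform leaves below a node of level $j$ agree up to level $i\ge j$ with probability $2^{h_j-h_i}$. So \eqref{eq:pair} gives $\E_\Phi A_j\le\sum_{i\ge j}2^{-h_i}e^{h_i/5}\le2e^{-h_1/3}$. By Markov's inequality, with probability at least $1-200^2\epsilon$ we have $A_j\le200^{-2}$ for all $j\le J$. The total failure probability so far is below $0.01$.

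Fix such matrices and an estimator. Draw $w$ uniformly and $X\sim Q_w$. Let $\hat\nu_j$ be the node of level $j$ for which $\lambda u_\nu$ is closest to the estimate of $t_j$. By two applications of Cauchy--Schwarz, the probability that $\hat\nu_j$ is an ancestor of $w$ is
\[
2^{-h_j}\sum_\nu Q_\nu(\hat\nu_j=\nu)\le2^{-h_j}\sum_\nu\sqrt{\Gamma(\hat\nu_j=\nu)\big(1+\chi^2(Q_\nu\|\Gamma)\big)}\le\sqrt{A_j}\le\frac1{200}.
\]
Hence, with probability at least $0.99$, at least $J/2$ of these guesses are wrong. Distinct vectors $u_\nu$ of one level are at distance at least $1$, so each wrong guess implies a loss of at least $\lambda^2/4$. Thus the average of $Q_w(E_w)$ over $w$ is at least $0.99$. Markov's inequality gives (b).\qed

\section{Proofs of the Lower Bounds}
Given $k\ge k_0$, let $J$ be the largest integer with $k_J\le k$. For suitable universal $c$ and $k_0$, we have $J\ge2$ and $c\log k\le J/1200$. We pad the target to $k$ coordinates with zeros, and we pad the nuisance coordinates in the same way when needed. The added observations are pure noise and act only as randomization. The numbers of leaves and of ladders depend only on $k$.

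\subsection{Proof of Theorem~\ref{thm:time}}
\subsubsection{Intermediate Results}
\begin{lemma}
\label{lem:top}
Consider a left-regular Label Cover instance, and a ladder with $4^{n+1}\ge|U|$ and $2^{n+1}\ge|\Sigma|$. There is a symmetric polytope $\T\subseteq\X_{n+1}$ with the following properties. Its description is computable in time polynomial in the size of the instance and the dimension of $\X_{n+1}$. If the instance has value $1$, then $\T$ contains the support of a spread word. If it has value at most $\eta$, then $\|x\|^2\le2\eta$ for all $x\in\T$.
\end{lemma}
\begin{proof}
Assign the $q=4^{n+1}$ positions of a word cyclically to the vertices of $U$, and write $s(i)$ for the vertex of position $i$. Each vertex receives at most $2q/|U|$ positions. Identify a subset of the letters with the pairs $(a,r)$, where $a\in\Sigma$ and $1\le r\le2^{h+3(n+1)}$.

Introduce a sub-probability vector $y_s$ on the labels of each vertex $s$, on both sides of the graph. Let $\T$ be the set of $x=q^{-1/2}(\xi_1,\dots,\xi_q)$, supported on the chosen letters, for which such vectors exist with
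\[
y_{s'}(b)=\sum_{a:f_{ss'}(a)=b}y_s(a)\ \ \text{for all edges $(s,s')$ and all $b$},\qquad\sum_r|\xi_i(a,r)|\le y_{s(i)}(a)\ \ \text{for all $i,a$}.
\]
If a labeling $\sigma$ satisfies every edge, then $\T$ contains all words with letters $(\sigma(s(i)),r_i)$. Taking the $r_i$ independent and uniform gives a spread word.

Conversely, let $x\in\T$. Label the vertices independently according to $y$, assigning any leftover mass arbitrarily. The edge $(s,s')$ is satisfied with probability at least $\sum_ay_s(a)y_{s'}(f_{ss'}(a))\ge\|y_s\|^2$. By left regularity, the value is at least $|U|^{-1}\sum_{s\in U}\|y_s\|^2$. This is at least $\|x\|^2/2$, since $\|\xi_i\|\le\|y_{s(i)}\|$.
\end{proof}

\subsubsection{Main Argument}
\paragraph{The Polytope.} Suppose we are given a formula $\psi_w$ for each leaf $w$. For a node $\nu$, let $\psi_\nu$ be the disjunction of the formulas below it. Reduce each $\psi_\nu$ to Label Cover with $\eta=\tau_J/2$. Take the smallest odd $n$ for which Lemma~\ref{lem:top} applies to all these instances. Let $\T_{(\nu,m)}$ be the polytope that the lemma associates with $\psi_\nu$.

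For the analysis only, fix the law of a spread word in $\T_{(\nu,m)}$ whenever $\psi_\nu$ is satisfiable, and use uniform words otherwise. These laws are chosen before the matrices are drawn, so the matrices are good with probability at least $0.99$.

Round the entries of each $\rho_l\Phi_l$ to rationals, finely enough that every mean vector moves by at most $\epsilon$. This leaves the targets unchanged and moves every law of $X$ by at most $\epsilon$ in total variation, which does not affect \eqref{eq:large}. We obtain a description of $\Theta$ in randomized polynomial time. For good matrices it has two properties.
\begin{enumerate}
\item[(i)] If $\psi_w$ is satisfiable, then $\pi_w$ is supported on $\Theta$, and the law of $X$ under $\pi_w$ is within $2\epsilon$ of $Q_w$.
\item[(ii)] If at most one $\psi_w$ is satisfiable, then $R^*(\Theta)\le70\lambda^2$.
\end{enumerate}
Property (i) follows from Proposition~\ref{prop:hard}(a). For (ii), let $w^*$ be the satisfiable leaf, or any leaf if there is none. If $\nu$ is not an ancestor of $w^*$, then $\psi_\nu$ is unsatisfiable, so the top of ladder $g=(\nu,m)$ has squared norm at most $\tau_J\le\tau_m$. Take $\hat S_g$ to be the statistic $S$ of that ladder. By Proposition~\ref{prop:ladder}(b), \eqref{eq:accurate} holds with probability at least $1-5\epsilon$, and Proposition~\ref{prop:easy} applies.

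\paragraph{Approximating the Minimax Risk.} Set all the $\psi_w$ equal to one formula $\psi$. If $\psi$ is satisfiable, then \eqref{eq:large} holds. If not, then $R^*(\Theta)\le70\lambda^2$. The ratio is $J/700>c\log k$. An approximation algorithm would therefore place SAT in $\mathsf{BPP}$.

\paragraph{Excluding a Leaf.} Now suppose an efficient learner achieves factor $J/1200$. Given formulas of which at most one is satisfiable, we show how to find a leaf whose formula is unsatisfiable.

One trial proceeds as follows. Build $\Theta$ with fresh matrices and run the learner to obtain $\est$. By sampling from each $Q_w$, estimate all the numbers $Q_w(E_w)$ to within $0.1$, with probability at least $0.99$. Flag the leaves whose estimate is at least $0.7$. A trial takes polynomial time, and it needs no satisfying assignment.

By Proposition~\ref{prop:hard}(b), the expected fraction of flagged leaves is at least $0.98\cdot0.9>0.88$. So some leaf is flagged with probability above $0.88$.

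On the other hand, let $\psi_w$ be satisfiable. If the matrices are good and the learner succeeds, then (ii) bounds the worst-case risk of $\est$ by $70J\lambda^2/1200$. By (i) and Markov's inequality,
\[
Q_w(E_w)\le560/1200+2\epsilon<0.5 .
\]
Thus $w$ is flagged with probability at most $1/3+0.02<0.36$. After polynomially many independent trials, the most frequently flagged leaf is unsatisfiable, except with exponentially small probability.

\paragraph{Finding a Unique Solution.} We finish with a pruning argument familiar from the study of membership comparable sets \cite{BKS,Siva}. Let $\psi$ have exactly one satisfying assignment, and let $W$ be the number of leaves. We maintain fewer than $W$ distinct prefixes of equal length, one of which is a prefix of the solution.

Extend each prefix by one bit in both ways. While there are at least $W$ prefixes, choose $W$ of them, and let the formulas $\psi_w$ be the corresponding restrictions of $\psi$. At most one of these is satisfiable, so the procedure above lets us safely delete a prefix. When all variables have been assigned, test the remaining candidates. This finds the solution in randomized polynomial time, and hence $\mathsf{NP}=\mathsf{RP}$.\qed

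\subsection{Proof of Theorem~\ref{thm:size}}
\label{app:size}
The dimension of $\Theta$ is at most $C_k8^n$. Take the largest odd $n$ for which it is at most $d$, and pad to dimension $d$. Every ladder then has $\rho_n^2\ge c_kd^{2/3}$. Use uniform top words, and fix good matrices.

The set $\X_n\times\X_{n+1}$ contains $(x\pm x')/2$ whenever it contains $x$ and $x'$. So Proposition~\ref{prop:ladder}(a) and polarization give
\begin{equation}
\label{eq:inner}
|\ip{\Phi_nx}{\Phi_nx'}-\ip{x}{x'}|\le\tau/8\qquad\text{for all }x,x'\in\X_n\times\X_{n+1}.
\end{equation}
Let $M=\lceil\exp(d^{3/5})\rceil$. For each ladder $g$, draw independent uniform words $a_1^g,\dots,a_M^g\in\X_{n+1}$. Let $\T_g$ be the convex hull of these words and their negatives.

\paragraph{The Minimax Risk is Small.} Fix a ladder and drop the index $g$. Put $B_i=\ip{\Phi_n(0,a_i)}{Y_n}/\rho_n$. This is a Gaussian variable with variance at most $2/\rho_n^2$. By \eqref{eq:inner}, its mean is within $\tau/8$ of $\ip{a_i}{x_{n+1}}$. Since $\log M=o(\rho_n^2)$, we have $\max_i|B_i-\ip{a_i}{x_{n+1}}|\le\tau/4$ with probability $1-o(1)$ as $d\to\infty$, uniformly over $\Theta$.

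Let $\hat x\in\T$ minimize $\max_i|B_i-\ip{a_i}{\hat x}|$. On this event, $|\ip{a}{\hat x-x_{n+1}}|\le\tau/2$ for every $a\in\T$. Therefore
\begin{equation}
\label{eq:topnorm}
\big|\|\hat x\|^2-\|x_{n+1}\|^2\big|=|\ip{\hat x+x_{n+1}}{\hat x-x_{n+1}}|\le\tau .
\end{equation}
Take $\hat S=S+\|\hat x\|^2$. Then \eqref{eq:accurate} holds for all ladders with probability at least $1-4\epsilon-o(1)$. For large $d$, Proposition~\ref{prop:easy} gives $R^*(\Theta)\le70\lambda^2$, whichever words were drawn.

\paragraph{Every Member of $\mathcal F$ has Large Risk.} Fix $\est\in\mathcal F$. By Proposition~\ref{prop:hard}, there is a leaf $w$ for which $E_w$ has probability at least $0.89$ under $\pi_w$. Modify $\pi_w$ by drawing one uniform index $i\le M$ and using $a_i^g$ as the top of each ladder $g$ on the path to $w$. The modified prior is supported on $\Theta$.

As a function of the words $a_i^g$, the probability of $E_w$ under the modified prior is an average of $M$ independent variables in $[0,1]$. Their mean is at least $0.89$. By Hoeffding's inequality, the average falls below $0.8$ with probability at most $e^{-M/100}$. For large $d$ we have $|\mathcal F|e^{-M/100}<1$. So some choice of words gives every member of $\mathcal F$ a worst-case risk of at least $J\lambda^2/10\ge(J/700)R^*(\Theta)$.\qed

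\subsection{Proof of Theorem~\ref{thm:prior}}
Choose $n$ and good matrices as in Appendix~\ref{app:size}, and take $\T_g=\X_{n+1}$ for every ladder. Every $\pi_w$ is then supported on $\Theta$, so \eqref{eq:large} holds.

Let $\Theta'$ be as in the theorem, and fix a ladder. On $\Theta'$, the mean $z$ of block $n$ ranges over a known affine subspace of dimension at most $\sqrt d$, or over a known set of at most $e^{\sqrt d}$ points. Let $\hat z$ be the point of that subspace or set closest to $Y_n$. In the first case, $\E\|\hat z-z\|^2\le\sqrt d$. In the second, $\Pr(\|\hat z-z\|\ge r)\le e^{\sqrt d-r^2/8}$. In both cases, $\|\hat z-z\|\le d^{3/10}$ with probability $1-o(1)$.

Choose $(\hat x',\hat x)\in\X_n\times\X_{n+1}$ whose image under $\rho_n\Phi_n$ is closest to $\hat z$. On the event just described,
\[
\|\Phi_n(\hat x'-x_n,\hat x-x_{n+1})\|\le2d^{3/10}/\rho_n=o(1).
\]
Two applications of \eqref{eq:inner} give $|\ip{a}{\hat x-x_{n+1}}|\le\tau/4+o(1)\le\tau/2$ for every $a\in\X_{n+1}$. Hence \eqref{eq:topnorm} holds again. Applying Proposition~\ref{prop:easy} with $\hat S=S+\|\hat x\|^2$ yields
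\[
R^*(\Theta')\le70\lambda^2\le\frac{700}{J}R^*(\Theta)\le\frac{R^*(\Theta)}{c\log k}.
\]
This completes the proof.\qed

\end{document}
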